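\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\POne}{\mathrm{P}_1}
\newcommand{\COne}{\mathrm{C}^1}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\str}[1]{\mathfrak{#1}}

\begin{document}

\begin{frontmatter}
\title{One-Variable Presburger Logic by One Pigeonhole Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We give a short proof of Bednarczyk's theorem that finite
satisfiability is $\NP$-complete for one-variable logic with Presburger
constraints. Nesting, congruences and signed coefficients written in binary are
all allowed. A single pigeonhole argument bounds both the number of types needed
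in a model and the number of elements of each type, so it suffices to guess these
data and evaluate the formula. The proof needs no flattening of formulae and
assumes no result on integer programming.
\end{abstract}

\begin{keyword}
finite satisfiability \sep one-variable fragment \sep Presburger constraints
\sep small model property
\end{keyword}
\end{frontmatter}

\section{Introduction}

A first-order formula with one variable can say that an element with some property
exists, but not how many such elements there are. Adding counting quantifiers
gives the logic $\COne$, whose satisfiability problem is
$\NP$-complete~\cite{PrattHartmann08}. Bednarczyk~\cite{Bednarczyk20} introduced
the larger logic $\POne$, in which integer combinations of cardinalities can be
compared with constants and tested for congruences. He proved that its finite
satisfiability problem is still $\NP$-complete.

Two things stand in the way of the upper bound. A model may realize exponentially
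many $1$-types, and a type may have too many realizations for their number to be
written down. In~\cite{Bednarczyk20} the formula is flattened and turned into a
system of inequalities, and each obstacle is then removed by a cited theorem. The
first is the sparsity bound of Aliev et al.~\cite{Aliev18}, which rests on the
Bombieri--Vaaler form of Siegel's lemma. The second is the membership of integer
programming in $\NP$.

\subsection{Our contribution}

We remove both obstacles with one count. If $s$ is the lexicographically least
solution of $Au=r$ over $\N$, then $A$ is injective on the integer points between
$0$ and $s$. Those of them that lie near the segment from $0$ to $s$ have small
images, so there are few of them. But there would be many if $s$ had many non-zero
entries, or one large entry. This is Lemma~\ref{lem:count}.

The logical part also becomes shorter. We start from a given model and write one
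equation for each constraint of the formula, however deeply nested. The equations
serve only to show that a model with a short description exists. The algorithm
guesses that description and evaluates the formula, without flattening it or
solving any system. The only outside result we use is the $\NP$-hardness of
Boolean satisfiability.

\subsection{Our motivations and earlier work}

We wanted a proof for $\POne$ as elementary as that of
Pratt-Hartmann~\cite{PrattHartmann08} for $\COne$. He bounds the number of types
by applying the pigeonhole principle to sums of columns, and then truncates all
multiplicities at the largest threshold. He also remarks, leaving the details to
the reader, that the $\NP$ bound extends to linear constraints on cardinalities.
Truncation, however, preserves neither comparisons of cardinalities nor
congruences. For the related logic QFBAPA, Kuncak and Rinard~\cite{KuncakR07} use
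the pigeonhole sparsity bound of Eisenbrand and Shmonin~\cite{EisenbrandS06}. They
then reduce to quantifier-free Presburger arithmetic, so their proof also relies
on integer programming being in $\NP$.

The ingredients of Lemma~\ref{lem:count} are known. Counting zero-one vectors to
bound the support comes from~\cite{EisenbrandS06,PrattHartmann08}. Following
lattice points along a segment is Pottier's way of bounding minimal solutions of
homogeneous systems~\cite{Pottier91}; related size bounds are obtained from the
Steinitz lemma in~\cite{EisenbrandW20,Dadush26}. Injectivity below an extremal
solution goes back to Gomory~\cite{Gomory69}, and vertices of integer hulls and
lexicographically least solutions are known to be
sparse~\cite{BerndtJK21,RohwedderW24}. Describing models by type counts, and
congruences by quotient unknowns, follows~\cite{PrattHartmann08,Bednarczyk20}.

The most elementary proof that we can assemble from these works first chooses a
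solution of minimal support and applies the argument of Eisenbrand and Shmonin. It
then restricts the system to that support, homogenizes it, chooses a minimal
solution again and applies the argument of Pottier. Our observation is that one
choice of a solution, one exchange step and one count do the work of both. We have
not found this combined argument in the literature.

\section{Preliminaries}

Structures are finite and non-empty, and all relational symbols are unary. The set
$\N$ contains $0$, and logarithms are binary.

\subsection{Linear equations over the natural numbers}

For vectors, $\leq$ and $\lfloor\cdot\rfloor$ act entrywise, and $\|y\|_\infty$ is
the largest absolute value of an entry of $y$. The lexicographic order is
preserved by translations, and every non-empty subset of $\N^k$ has a least
element in it.

\begin{lemma}\label{lem:count}
Let $Au=r$ be a system of $m$ equations with integer coefficients that is solvable
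over $\N$. Let $H\in\N$ satisfy $|r_i|+\sum_j|A_{ij}|\leq H$ for all $i$, and put
$B=(2H+1)^m$. Then the lexicographically least solution $s$ over $\N$ has at most
$\log B$ non-zero entries, and all its entries are smaller than $B$.
\end{lemma}

\begin{proof}
Let $S$ be the set of integer vectors $y$ such that
\[
0\leq y\leq s \qquad\text{and}\qquad
\|y-\lambda s\|_\infty\leq 1 \ \text{ for some real } \lambda\in[0,1].
\]
The map $y\mapsto Ay$ is injective on $S$. Indeed, if $y,z\in S$ have the same
image and $y$ is lexicographically smaller than $z$, then $(s-z)+y$ is a solution
over $\N$ lexicographically smaller than $s$. Moreover, for $y\in S$ the integer
vector $Ay=\lambda r+A(y-\lambda s)$ lies in $[-H,H]^m$. Hence $|S|\leq B$.

If $s$ has $p$ non-zero entries, then there are $2^p$ zero-one vectors $y\leq s$.
All of them are in $S$, with $\lambda=0$. So $2^p\leq B$.

If $s_j>0$, then the vectors $\lfloor (h/s_j)\,s\rfloor$ for $h=0,1,\ldots,s_j$
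are in $S$, with $\lambda=h/s_j$. They are distinct, since the $j$-th entry is
$h$. So $s_j+1\leq B$.
\end{proof}

\subsection{Syntax and semantics of the logic \texorpdfstring{$\POne$}{P1}}

The terms and formulae of $\POne$ are those of~\cite{Bednarczyk20}:
\[
t ::= t+t \mid a\cdot\sharp_x[\varphi],
\qquad\qquad
\varphi ::= P(x) \mid \neg\varphi \mid \varphi\wedge\varphi
\mid t\geq b \mid t\equiv_c d.
\]
Here $P$ is a unary symbol and $a,b,c,d$ are integers with $a\neq0$, $b\geq0$ and
$0\leq d<c$. Numbers are written in binary, and $|\varphi|$ is the length of
$\varphi$ in bits.

The value of $\sharp_x[\varphi]$ in a structure is the number of elements at which
$\varphi$ holds. The symbol $\equiv_c$ denotes congruence modulo $c$, and the
other symbols have their usual meaning. We call the formulae $t\geq b$ and
$t\equiv_c d$ \emph{constraints}. Since $\sharp_x$ binds $x$, constraints are
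sentences.

A formula $\varphi$ is \emph{finitely satisfiable} if it holds at some element of
some structure, that is, if the constraint
\[
\varphi^* \;=\; \bigl(1\cdot\sharp_x[\varphi]\geq 1\bigr)
\]
has a model. For a sentence $\varphi$, this just says that $\varphi$ has a model.

\subsection{Types}

Fix the symbols occurring in the formula under consideration. The \emph{$1$-type}
of an element, or \emph{type} for short, records which of them hold at that
element. Every formula is a Boolean combination of atoms $P(x)$ and sentences.
Hence, within one structure, elements of the same type satisfy the same formulae.

\section{The finite satisfiability of \texorpdfstring{$\POne$}{P1}}

\subsection{Overview of the method}

Suppose that $\varphi^*$ has a model $\str{M}$. We want to change the numbers of
elements of each type without changing the truth value of any constraint, whether
that value is true or false. To do so, we confine the term of each constraint to
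an arithmetic progression. This takes one equation per constraint, and
Lemma~\ref{lem:count} applies to the resulting system.

\subsection{A translation into a system of equations}

Let $\pi_1,\ldots,\pi_L$ be the types realized in $\str{M}$, and let $v_j$ be the
number of elements of type $\pi_j$. Let $\gamma_1,\ldots,\gamma_m$ be the
constraints occurring in $\varphi^*$, at any depth, with $\gamma_1=\varphi^*$.
Write the term of $\gamma_i$ as $t_i=\sum_k a_{ik}\cdot\sharp_x[\psi_{ik}]$.
Define $C_{ij}$ as the sum of $a_{ik}$ over those $k$ for which $\psi_{ik}$ holds
in $\str{M}$ at the elements of type $\pi_j$. The value of $t_i$ in $\str{M}$ is
then $T_i=\sum_j C_{ij}v_j$.

Choose integers $r_i$ and $q_i$ as follows, with remainders taken in
$\{0,\ldots,c-1\}$:
\[
(r_i,q_i)=
\begin{cases}
(b,\ 1) & \text{if $\gamma_i$ is $t_i\geq b$ and $T_i\geq b$,}\\
(b-1,\ -1) & \text{if $\gamma_i$ is $t_i\geq b$ and $T_i<b$,}\\
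(T_i\bmod c,\ c) & \text{if $\gamma_i$ is $t_i\equiv_c d$ and $T_i\geq0$,}\\
(T_i\bmod c,\ -c) & \text{if $\gamma_i$ is $t_i\equiv_c d$ and $T_i<0$.}
\end{cases}
\]
In every case the progression $r_i+q_i\N$ contains $T_i$, and the test made by
$\gamma_i$ gives the same answer on all its members. Let $\mathcal{E}$ be the
system
\[
\sum_{j=1}^{L} C_{ij}u_j-q_iw_i=r_i \qquad (1\leq i\leq m)
\]
in the unknowns $u_1,\ldots,u_L,w_1,\ldots,w_m$. As $T_i\in r_i+q_i\N$, it has a
solution over $\N$ with $u=v$.

\begin{lemma}\label{lem:transfer}
Let $(u,w)$ be a solution of $\mathcal{E}$ over $\N$. Then the structure
$\str{M}'$ consisting of $u_j$ elements of type $\pi_j$, for $1\leq j\leq L$, is a
model of $\varphi^*$.
\end{lemma}

\begin{proof}
The first equation gives $\sum_j C_{1j}u_j=1+w_1>0$, so $\str{M}'$ is non-empty.
We show by structural induction that each subformula of $\varphi^*$ has the same
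truth value at an element of $\str{M}'$ as at the elements of $\str{M}$ of the
same type. This is immediate for atoms and Boolean connectives. For a constraint
$\gamma_i$, the induction hypothesis for the formulae $\psi_{ik}$ shows that the
value of $t_i$ in $\str{M}'$ is $\sum_j C_{ij}u_j=r_i+q_iw_i$. This number and
$T_i$ both lie in $r_i+q_i\N$, so $\gamma_i$ has the same truth value in both
structures. In particular, $\varphi^*$ holds in $\str{M}'$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\varphi$ be a finitely satisfiable $\POne$ formula and let $n=|\varphi^*|$.
Then $\varphi^*$ has a model that realizes at most $3n^2$ types, each fewer than
$2^{3n^2}$ times.
\end{lemma}

\begin{proof}
Build $\mathcal{E}$ from any model of $\varphi^*$. We have $n\geq3$, $m\leq n$ and
$L\leq2^n$. The numerals in $\varphi^*$ have at most $n$ bits in total, so their
absolute values sum to less than $2^n$. Thus $|C_{ij}|$, $|q_i|$ and $|r_i|$ are
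at most $2^n$, and Lemma~\ref{lem:count} applies with $H=(2^n+2)\,2^n$. Since
$2H+1\leq2^{2n+3}\leq2^{3n}$, we get $B\leq2^{3n^2}$. So $\mathcal{E}$ has a
solution over $\N$ with at most $3n^2$ non-zero entries, all smaller than
$2^{3n^2}$. Lemma~\ref{lem:transfer} turns it into the required model.
\end{proof}

\subsection{Algorithm}

It remains to guess such a model and check it.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Finite satisfiability of $\POne$}\label{alg:sat}
\KwIn{a $\POne$ formula $\varphi$; put $n=|\varphi^*|$}
\textbf{guess} a non-empty set of at most $3n^2$ types and, for each of them, a
positive multiplicity with at most $3n^2$ bits\;
\textbf{accept} iff $\varphi^*$ holds in the structure so described\;
\end{algorithm}

\begin{theorem}[Bednarczyk~\cite{Bednarczyk20}]
Deciding whether a $\POne$ formula is finitely satisfiable is $\NP$-complete.
\end{theorem}

\begin{proof}
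An accepting run of Algorithm~\ref{alg:sat} exhibits a model of $\varphi^*$.
Conversely, if $\varphi$ is finitely satisfiable, then Lemma~\ref{lem:small}
provides an accepting run.

To carry out the second line, compute the truth value of every subformula at every
guessed type, from the inside out. The value of $\sharp_x[\psi]$ is the sum of the
multiplicities of the types at which $\psi$ holds. There are $O(n^3)$ truth values
to compute, and every number that arises has absolute value at most
$2^n\cdot3n^2\cdot2^{3n^2}$, hence $O(n^2)$ bits. The algorithm therefore runs in
polynomial time.

For hardness, take a Boolean formula and replace each variable $p_i$ with the atom
$P_i(x)$, obtaining $\varphi$. The Boolean formula is satisfiable if and only if
the sentence $\varphi^*$ has a model.
\end{proof}

\section{Conclusions}

The $\NP$ upper bound for finite satisfiability of $\POne$ follows from one
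pigeonhole argument and one induction on formulae. Lemma~\ref{lem:count} replaces
both integer-programming theorems used in~\cite{Bednarczyk20}. It reproves the
second of them for equations over $\N$, because $\log B$ is polynomial in the size
of an explicitly given system.

We chose the estimates for brevity. The bounds of Lemma~\ref{lem:small} are not
claimed to be optimal, and the sharper support bounds
of~\cite{Aliev18,BerndtJK21,EisenbrandS06} remain preferable when the exact number
of types matters.

\end{document}
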